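\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\mathfrak d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}

\title{\bf A Total Variation Criterion for the Equivalence of the Two Frameworks of Partially Observed Control with Random Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
A partially observed control problem can be posed under a reference probability, or on a noise fixed before the control is chosen. We determine when every causal law of the first framework can be realized in the second. The observation is time-homogeneous and satisfies a uniform $L^2$ Girsanov condition. It has a Brownian part with bounded drift, and a jump part whose relative intensity is bounded above and away from zero. We prove that every closed loop has a unique strong solution if and only if the drift is constant and the jump intensities have finite $L^1$ diameter. Otherwise some feedback cannot be realized on any noise with independent increments. For an infinite atomless jump measure, the same condition characterizes when every observation filtration is generated by a Brownian motion and a Poisson random measure. The failure persists in the presence of hidden noise, for smooth state equations with jumps of finite variation, under a relative degree condition. If in addition the observation drift is constant, it occurs for the unique optimal control of a problem with one extra state variable and a cost that is smooth in the state and measurable in time. For a stable observation of index $\beta\in(1,2)$, all $\vartheta$-H\"older feedbacks are strongly solvable by thinning exactly when $\vartheta\ge\beta-1$.

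\section{Introduction}

In partially observed stochastic control, the controller does not see the state $x$. It sees a process
\begin{equation}\label{intro1}
dY_t=h(x_t,u_t)dt+d\tilde W_t,\qquad Y_0=0,
\end{equation}
where $\tilde W$ is a Brownian motion, and chooses $u_t$ from the past of $Y$. The control thus depends on the observation, and the observation on the control. The usual way around this circle is to make $Y$ a Brownian motion under a reference probability and to define $\tilde W$ afterwards by Girsanov's theorem; see Fleming and Pardoux \cite{FP}, Li and Tang \cite{LT} and the survey of Borkar \cite{Bo}. The noise then depends on the control, and it is not clear that the closed loop can be run on a noise given in advance. For linear systems this issue is treated by Georgiou and Lindquist \cite{GL} and Wang et al.\ \cite{WWX}.

Zheng and Shi \cite{ZS} studied a maximum principle in which the controller also observes a random measure $N$ with compensator
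\begin{equation}\label{intro2}
\lambda(t,x_{t-},e)\nu(de)dt,
\end{equation}
where $\nu$ is $\sigma$-finite. Counting observations are also considered by Xiong and Yang \cite{XY}. In Remark 2.2 of \cite{ZS}, the framework that starts from the physical probability is argued to be the more natural one, and to be equivalent in some sense to the reference framework. The supporting calculation matches the adjoint processes of the two frameworks. Our aim is to decide when the equivalence holds for the controls themselves.

For Brownian observations the obstructions are classical. Tsirelson \cite{Ts75} found a bounded drift for which there is no strong solution, and Bene\v s \cite{Be} drew the consequences for filtering and control. Dubins, Feldman, Smorodinsky and Tsirelson \cite{DFST} constructed a measure equivalent to Wiener measure whose filtration cannot be immersed in a Brownian filtration. This is the closest earlier work, and the Brownian case of our negative result for directly controlled observations is essentially theirs. On the positive side, Allinger and Mitter \cite{AM} proved that the innovation generates the observation filtration when a square integrable signal is independent of the observation noise. For point processes of bounded total rate, every loop can be closed by thinning a Poisson measure; see Br\'emaud and Massouli\'e \cite{BM}. We know of no earlier criterion for observations with infinitely many jumps.

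The contributions of this paper are the following. The precise assumptions are (A1) and (A2) in Section 2.

(1) Call $(h,\lambda)$ the channel, and let $a$ denote its input. We prove that every loop over the channel can be closed if and only if
\begin{equation}\label{crit}
h\text{ is constant}\qquad\text{and}\qquad \sup_{a,a'}\int_{\cE}|\lambda(a,e)-\lambda(a',e)|\,\nu(de)<\infty .
\end{equation}
If \eqref{crit} holds, thinning gives a pathwise unique strong solution for every measurable causal law. If it fails, some feedback cannot be realized on any noise with independent increments, by any causal mechanism (Theorem \ref{main}). So an $L^2$ condition gives the reference framework, while its equivalence with the physical one requires an $L^1$ condition.

(2) For infinite atomless $\nu$, we prove that \eqref{crit} is also necessary and sufficient for every observation filtration to be generated by a Brownian motion and a Poisson random measure. No independence between signal and observation noise is assumed.

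(3) We show that hidden noise does not remove the obstruction, even when the control reaches the observation only through the state. This holds for smooth systems with state jumps of finite variation, under a relative degree condition (Theorem \ref{sys}). For a class of analytic channels with full drift control, \eqref{crit} is the exact criterion for each individual system (Theorem \ref{iff}).

(4) Optimality does not remove the obstruction either. For a system as in Theorem \ref{sys} with constant $h$, we construct a finite-dimensional problem that has a unique optimal control in the reference framework and none in the physical framework (Theorem \ref{opt}).

(5) Beyond the threshold, regularity of the feedback restores strong solvability. For a one-sided stable channel of index $\beta\in(1,2)$, the sharp H\"older exponent is $\beta-1$, endpoint included (Theorem \ref{holder}).

The negative results use two known ideas. One is to compare two copies of a noise that differ only near time zero, as in the cosiness criteria of Tsirelson \cite{Ts97} and \'Emery and Schachermayer \cite{ES}. The other is Vershik's \cite{Ve} counting of tree automorphisms. As in \cite{DFST}, information is passed on through infinitely many stages. To reach the exact threshold, we combine a total variation bound for couplings with a compression step whose output length does not depend on the size of its input. The category argument for innovations is in the spirit of Burton and Rothstein \cite{BR}; see \'Emery \cite{Em} for related approximation results in Brownian filtrations.

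Section 2 formulates the problem. Section 3 proves the criterion. Section 4 applies it to partially observed systems and to optimal control, and treats H\"older feedbacks. Section 5 concludes. A combinatorial lemma is proved in the Appendix.

\section{Problem Formulation and Preliminaries}

Fix $T>0$, an integer $m\ge0$ and a $\sigma$-finite measure $\nu$ on a Polish space $\cE$. Let $\mathcal B_0$ be a countable ring of sets of finite measure that covers $\cE$ and generates its Borel $\sigma$-field. A \emph{point measure} is a counting measure on $(0,T]\times\cE$ that is finite on $(0,T]\times B$ for $B\in\mathcal B_0$ and has at most one point at each time. Filtrations other than canonical ones are augmented in the usual way.

A \emph{channel} consists of a standard Borel space $A$ of inputs and measurable maps $h:A\to\R^m$ and $\lambda:A\times\cE\to(0,\infty)$. Throughout the paper we assume the following.

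\medskip
{\bf (A1)}\quad $h$ is bounded, $0<\underline c\le\lambda\le\bar c<\infty$, and $\sup_{a}\int_\cE(\lambda(a,e)-1)^2\nu(de)<\infty$.
\medskip

Put
\[
\dd(a,a'):=\begin{cases}\int_\cE|\lambda(a,e)-\lambda(a',e)|\,\nu(de),&h(a)=h(a'),\\ \infty,&h(a)\ne h(a'),\end{cases}
\qquad D:=\sup_{a,a'\in A}\dd(a,a').
\]
Then \eqref{crit} says that $D<\infty$.

A \emph{hidden noise} $\zeta=(W,N_1)$ consists of a finite-dimensional Brownian motion and a Poisson random measure with intensity $\nu_1(de)dt$. Either may be absent. Under the \emph{reference law}, $Y$ is an $m$-dimensional Brownian motion, $N$ is a Poisson random measure with intensity $\nu(de)dt$, and $W,N_1,Y,N$ are independent.

\begin{definition}
An \emph{input law} is an $A$-valued process $\ba_t(\zeta,Y,N)$ on the canonical space, predictable for the canonical filtration. It is a \emph{feedback} if there is no hidden noise. A \emph{solution} on $(\Omega,(\F_t),\bar P)$ is an adapted triple $(\zeta,Y,N)$ with the following properties, where $a_t=\ba_t(\zeta,Y,N)$ and $\tilde W_t=Y_t-\int_0^th(a_s)ds$:

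(i) $(W,\tilde W)$ is an $(\F_t)$-Brownian motion;

(ii) $N_1$ and $N$ have no common jump time, and their $(\F_t)$-compensators are $\nu_1(de)dt$ and $\lambda(a_t,e)\nu(de)dt$.
\end{definition}

\begin{lemma}\label{gir}
Every input law has a solution, unique in law. For any solution there is $P\sim\bar P$ on $\F_T$ under which $(\zeta,Y,N)$ has the reference law, and its increments after $s$ are independent of $\F_s$. If an event $G$ is determined by the increments of $(Y,N)$ on $(s,t]$, then
\begin{equation}\label{bias}
|\bar P(G|\F_s)-P(G)|\le\big(e^{C(t-s)}-1\big)^{1/2},\qquad \bar P(G|\F_s)\le e^{CT/2}P(G)^{1/2},
\end{equation}
where $C$ depends only on the channel.
\end{lemma}

\begin{proof}
This is Girsanov's theorem \cite[Chapter III]{JS}. The density process $\Gamma$ of $\bar P$ with respect to $P$ is the stochastic exponential of
$\int h(a)\cdot dY+\iint(\lambda(a,e)-1)(N(dt,de)-\nu(de)dt)$.
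Its inverse is the stochastic exponential of $-\int h(a)\cdot d\tilde W+\iint(\lambda^{-1}-1)(N(dt,de)-\lambda\nu(de)dt)$. By (A1), both martingales have jumps greater than $-1$ and predictable brackets with bounded derivatives. So both changes of measure are valid, and $E[(\Gamma_t/\Gamma_s)^2|\F_s]\le e^{C(t-s)}$. Bayes' formula and the Cauchy--Schwarz inequality give \eqref{bias}.
\end{proof}

In the physical framework the noise is fixed first. Since the law of $N$ depends on the input, $N$ must be produced from that noise. The \emph{standard noise} is $(\zeta,\tilde W,M)$, where $M$ is an independent Poisson random measure on $(0,T]\times\cE\times(0,\bar c]$ with intensity $dt\,\nu(de)\,dr$. On it the closed loop reads
\begin{equation}\label{loop}
Y_t=\int_0^th(a_s)ds+\tilde W_t,\qquad N(dt,de)=\int_0^{\bar c}\one_{\{r\le\lambda(a_t,e)\}}M(dt,de,dr),\qquad a_t=\ba_t(\zeta,Y,N).
\end{equation}

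\begin{definition}
An input law is \emph{strongly solvable} if \eqref{loop} has a solution adapted to the standard noise, and this is the only adapted solution in any filtration relative to which the noise has independent increments. It is \emph{realizable} if it has a solution in the filtration generated by some RCLL process $L$ with values in $\R^{\mathbb N}$ and independent increments. The initial value $L_0$ may be random, independent of the increments.
\end{definition}

\begin{remark}
Strong solvability implies realizability. The latter allows countably many Brownian motions and Poisson measures, an initial randomization, and any mechanism in place of thinning. The noise may even be chosen after the input law. Causality is expressed by requiring (i) and (ii) in the filtration of $L$.
\end{remark}

The main examples of input laws come from a state equation in $\R^n$,
\begin{equation}\label{state}
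\begin{aligned}
dx_t&=b(x_t,u_t)dt+\sigma_1(x_t,u_t)dW_t+\sigma_2(x_t,u_t)d\tilde W_t\\
&\quad+\int f_1(x_{t-},u_t,e)N_1(dt,de)+\int f_2(x_{t-},u_t,e)N(dt,de),
\end{aligned}
\end{equation}
with deterministic $x_0$. Here the control domain $U$ is a standard Borel space, $A=\R^n\times U$, and $a_t=(x_{t-},u_t)$.

\medskip
{\bf (A2)}\quad The coefficients are measurable. The maps $b,\sigma_1,\sigma_2,h$ are bounded, and Lipschitz in $x$ uniformly in $u$. Both $|f_i|$ and its Lipschitz constant in $x$ are at most $\rho_i(e)$, where $\rho_1\in L^1\cap L^\infty(\nu_1)$ and $\rho_2\in L^1\cap L^\infty(\nu)$. The Lipschitz constant of $\lambda$ in $x$ is at most $\rho_3(e)$, where $\rho_3\in L^2\cap L^\infty(\nu)$.
\medskip

A \emph{control law} is a predictable $U$-valued functional $\alpha_t(Y,N)$. Substitute $u=\alpha$ and $d\tilde W=dY-h\,dt$ in \eqref{state}. Under the reference law this is a Lipschitz equation with a unique solution. A predictable version of $(x_{t-},\alpha_t)$ is then an input law, and we apply the above definitions to $\alpha$ through it. We allow $n=0$ with no hidden noise. Then $U=A$, (A2) is void, and control laws are feedbacks.

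Let $Q_{x,v}$ be the law of the state and the observation under $\bar P$, for the initial state $x$ and the constant control $v$. We use two facts.

(M) Take a solution in any filtration, and suppose that on an event in $\F_s$ the control equals $v$ throughout $(s,t]$. On that event, given $\F_s$, the state and the observation increments on $[s,t]$ have law $Q_{x_s,v}$. This follows from Lemma \ref{gir} and Bayes' formula.

(F) Under $Q_{x,v}$, the joint law of finitely many variables $x_r$, $Y_r$, $N((0,r]\times B)$, $B\in\mathcal B_0$, is weakly continuous in $x$. Indeed, under the reference law the state and $\Gamma$ are continuous in probability in $x$, and $\Gamma$ is bounded in $L^2$.

\section{The Total Variation Criterion}

We first draw two consequences of $D<\infty$. We then construct a control that is not realizable.

\subsection{Strong solutions}

\begin{proposition}\label{strong}
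If $D<\infty$, every input law is strongly solvable.
\end{proposition}

\begin{proof}
Here $Y_t=ht+\tilde W_t$. Fix $a_*\in A$, and let $N^0$ be obtained from $M$ with the constant input $a_*$. For an adapted point measure $N$, let $R(N)$ be the set of $(t,e,r)$ for which exactly one of the inequalities
\[
r\le\lambda(a_*,e),\qquad r\le\lambda(\ba_t(\zeta,Y,N),e)
\]
holds. This set is predictable, and its $t$-sections have measure at most $D$. So $M$ has almost surely finitely many points in it. Equation \eqref{loop} says that $N$ differs from $N^0$ exactly at these points.

Put $\tau_0=0$. Given $N^k$ and $\tau_k$, let $\tau_{k+1}$ be the time of the first point of $M$ in $R(N^k)$ after $\tau_k$, and $\infty$ if there is none. Obtain $N^{k+1}$ from $N^k$ by adding or deleting that point. By predictability, this does not change the input up to and including time $\tau_{k+1}$. The predictable set $\bigcup_kR(N^k)\cap\{\tau_k<t\le\tau_{k+1}\}$ has $t$-sections of measure at most $D$. Hence the expected number of $k\ge1$ with $\tau_k\le T$ is at most $DT$. The procedure therefore stops, at a solution adapted to the noise.

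Any adapted solution differs from $N^0$ at finitely many points. Induction shows that they are the points just constructed.
\end{proof}

\subsection{Innovations}

\begin{proposition}\label{innov}
Let $(\F_t)$ be generated by an $(\F_t)$-Brownian motion $B$ and a point measure $N$ with compensator $\kappa_t(e)\mu(de)dt$. Suppose that $\mu$ is $\sigma$-finite, infinite and atomless, that $\kappa$ is bounded and bounded away from zero, and that
\begin{equation}\label{L1}
E\int_0^T\!\!\int|\kappa_t(e)-1|\,\mu(de)dt<\infty .
\end{equation}
Then $(\F_t)$ is generated by $B$ and an $(\F_t)$-Poisson random measure on $(0,T]\times(0,\infty)$ with Lebesgue intensity.
\end{proposition}

\begin{proof}
After an isomorphism of measure spaces, $\mu$ is Lebesgue measure on $(0,\infty)$. By the \emph{mass} of a set of marks at time $t$ we mean its measure under $\kappa_t(e)de$.

{\bf Step 1.} A \emph{code} is a predictable map $\varphi_t(e)\in(0,\infty]$ such that, for almost every $(\omega,t)$, the image of $\kappa_t(e)de$ under $\varphi_t$ is Lebesgue measure on $(0,\infty)$. Marks sent to $\infty$ are discarded. One code is $\varphi_t(e)=\int_0^e\kappa_t$. The image $\Pi^\varphi$ of $N$ under $(t,e)\mapsto(t,\varphi_t(e))$ has compensator $dt\,dz$. So it is a Poisson measure, and the increments of $(B,\Pi^\varphi)$ after $t$ are independent of $\F_t$.

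Give the codes, up to null sets, the metric
\[
d(\varphi,\varphi'):=E\int_0^T\!\!\int_0^\infty|\exp(-\varphi_t(e))-\exp(-\varphi'_t(e))|\,\kappa_t(e)\,de\,dt .
\]
Being a code means that $\int f(\exp(-\varphi_t))\kappa_t\,de=\int_0^\infty f(\exp(-z))dz$ for all Lipschitz $f$ with $f(0)=0$. This condition is closed in $L^1$, so the space of codes is complete.

For a bounded $\F_T$-measurable $\xi$ and $\varepsilon>0$, let $\mathcal G(\xi,\varepsilon)$ be the set of codes for which $\xi$ is at $L^1$ distance less than $\varepsilon$ from a function of $(B,\Pi^\varphi)$. This function may be taken bounded and continuous in finitely many variables $B_s$ and $\int_0^s\!\int f(\exp(-z))\Pi^\varphi(dt,dz)$, with $f$ as above. These variables depend continuously on $\varphi$ in $L^1$. So $\mathcal G(\xi,\varepsilon)$ is open.

We show below that it is dense. Baire's theorem, applied to a countable dense family of $\xi$, then gives a code with $\sigma(B,\Pi^\varphi)=\F_T$ up to null sets. Since the increments after $t$ are independent of $\F_t$, the pair $(B,\Pi^\varphi)$ up to time $t$ generates $\F_t$.

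{\bf Step 2.} Fix a code $\varphi$. Divide an interval $(0,R]$ into intervals $J_1,\dots,J_q$ of length $\eta\le1$. Let the \emph{label} $\ell_t(e)$ be $i$ if $\varphi_t(e)\in J_i$, and $0$ if $\varphi_t(e)>R$.

For an integer $k$, divide $(0,k]$ into cells $c$ of length $2^{-k}$. Let $N^k$ record the times and cells of the points of $N$ with $e\le k$. Call a function of $(\omega,t,e)$ \emph{$k$-simple} if, on each cell, it is a predictable functional of $(B,N^k)$ that does not depend on $e$. As $k\to\infty$, the corresponding $\sigma$-fields increase to the product of the predictable and Borel $\sigma$-fields, up to null sets. The set $\{\ell\ne0\}$ has finite measure, and $\kappa-1$ is integrable by \eqref{L1}. So martingale convergence gives bounded $k$-simple functions $\kappa^k\ge0$, and $k$-simple labels $\ell^k$ vanishing for $e>k$, such that
\[
\Delta^k_t:=\int_0^k|\kappa_t-\kappa_t^k|\,de+\int_0^\infty\one_{\{\ell_t\ne\ell^k_t\}}\kappa_t\,de
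\qquad\text{satisfies}\qquad E\int_0^T\Delta_t^k\,dt\to0 .
\]
Dropping $t$, put $m_c=\int_c\kappa$, $m^k_c=\int_c\kappa^k$ and $s_i=\sum_{c:\,\ell^k(c)=i}m_c^k$. The set $\{\ell=i\}$ has mass $\eta$ for $i\ge1$. Hence
\begin{equation}\label{err}
\sum_c|m_c-m_c^k|\le\Delta^k,\qquad\sum_{i=1}^q|s_i-\eta|\le2\Delta^k .
\end{equation}

{\bf Step 3.} Assign disjoint intervals $I_c$ to the cells as follows. For $i\ge1$, the cells with $\ell^k(c)=i$ receive consecutive intervals of lengths $m_c^k$, starting at the left end of $J_i$ and cut off at its right end. The cells with label $0$ receive consecutive intervals of lengths $m^k_c$ starting at $R$. The $I_c$ are predictable functionals of $(B,N^k)$, and they lie in a fixed bounded set.

Define a new code $\varphi^k$. It maps the initial part of $c$ of mass $m_c\wedge|I_c|$ onto the initial part of $I_c$ of that length, increasingly and preserving measure. The remaining marks have infinite mass, and the remaining part of the target has infinite length. Map the former onto the latter in the same way. These maps are given by distribution functions and their inverses, so $\varphi^k$ is predictable.

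Call a remaining mark $e$ \emph{bad} if $e\le k$ or $\varphi^k(e)\in(0,R]\cup\bigcup_cI_c$. By \eqref{err}, the bad marks have mass at most
\[
\sum_c\big|m_c-|I_c|\big|+\sum_{i\ge1}(\eta-s_i)^+\le\Delta^k+\sum_{i\ge1}(s_i-\eta)^++\sum_{i\ge1}(\eta-s_i)^+\le3\Delta^k .
\]
If $e$ is not bad and $\ell(e)=\ell^k(e)$, then $\varphi(e)$ and $\varphi^k(e)$ either lie in the same $J_i$ or both exceed $R$. Therefore
\begin{equation}\label{close}
d(\varphi,\varphi^k)\le3T\eta+2T\exp(-R)+4E\int_0^T\Delta_t^k\,dt .
\end{equation}

{\bf Step 4.} We decode $N^k$ from $(B,\Pi^{\varphi^k})$. Go in time order through the finitely many points $(t,z)$ of $\Pi^{\varphi^k}$ with $z$ in the bounded set of Step 3. Compute the intervals $I_c$ at time $t$ from $B$ and the record made so far, and record $(t,c)$ if $z\in I_c$. If no point of $N$ has a bad mark, induction shows that the record equals $N^k$. The probability of failure is at most $3E\int_0^T\Delta^k_tdt$, which tends to $0$.

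Also $E[\xi|B,N^k]\to\xi$ in $L^1$. Hence $\varphi^k\in\mathcal G(\xi,\varepsilon)$ for large $k$. Choosing $\eta$ small, $R$ large and then $k$ large in \eqref{close} proves density.
\end{proof}

\subsection{Couplings}

In this subsection and the next, (A2) holds and $n=0$ is allowed. The \emph{relevant observation} is $N$ if $h$ is constant, and $(Y,N)$ otherwise. Fix $\Delta\in(0,T]$, and call $r\in[0,\Delta]$ dyadic if $r/\Delta$ is a dyadic rational. The \emph{readings} $R_1,R_2,\dots$ are the variables $N((0,r]\times B)$, with $r$ dyadic and $B\in\mathcal B_0$, together with the coordinates of $Y_r$ if $h$ is not constant. They determine the relevant observation on $[0,\Delta]$.

A \emph{coupling} of $Q_{x,v}$ and $Q_{x',v'}$ is a joint law of two triples $(x_t,Y,N)$ and $(x'_t,Y',N')$ on $[0,\Delta]$, started at $x$ and $x'$, with the following property. For each dyadic $r$, given the past of both triples, the future state and observation increments of the first have law $Q_{x_r,v}$, and those of the second have law $Q_{x'_r,v'}$.

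An RCLL martingale of either triple is then a martingale in the joint filtration. This is immediate at dyadic times and extends by right-continuity. Write $a_t=(x_{t-},v)$ and $a_t'=(x'_{t-},v')$. Let $\mathcal A$ be the event that the two relevant observations agree on $[0,\Delta]$.

\begin{lemma}\label{tv}
In every coupling, $E\big[\one_{\mathcal A}\int_0^\Delta\dd(a_t,a_t')\,dt\big]\le2$.
\end{lemma}

\begin{proof}
Suppose that $h$ is not constant. The process $Y-Y'$ is the sum of $\int(h(a)-h(a'))dt$ and a continuous martingale. On $\mathcal A$ its quadratic variation vanishes, so the martingale is constant. Thus, whether or not $h$ is constant, $h(a_t)=h(a'_t)$ for almost every $t$, almost surely on $\mathcal A$.

Let $\tau$ be the infimum of the times at which $N$ and $N'$ differ, capped at $\Delta$. For $B\in\mathcal B_0$ consider the predictable function
\[
H_t(e)=\one_{\{t\le\tau\}}\one_B(e)\operatorname{sgn}\big(\lambda(a_t,e)-\lambda(a_t',e)\big).
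\]
Only points at time $\tau$ contribute to its integral against $N-N'$, and there are at most two. Hence
\[
E\int_0^\tau\!\!\int_B|\lambda(a_t,e)-\lambda(a'_t,e)|\,\nu(de)dt=E\int H\,d(N-N')\le2 .
\]
Let $B\uparrow\cE$, and note that $\tau=\Delta$ on $\mathcal A$.
\end{proof}

The next condition says that the controller can send one bit which no coupling is likely to erase.

\medskip
{\bf (H)}\quad There is a closed ball $\cO$ of positive radius centred at $x_0$ with the following property. For all $\delta>0$ and $\Delta\in(0,T]$, there are $v,v'\in U$ such that $\mathcal A$ has probability less than $\delta$ in every coupling of $Q_{x,v}$ and $Q_{x',v'}$ with $x,x'\in\cO$.

\begin{lemma}\label{quant}
Let {\rm (H)} hold, and take $\delta,\Delta,v,v'$ as there. There is a function $Z$ of finitely many readings, with finitely many values, such that $\Pr(Z=Z')\le2\delta$ in each of these couplings.
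\end{lemma}

\begin{proof}
Put $\mathcal A_K=\{\max_{i\le K}|R_i-R_i'|\le1/K\}$. We claim that $\Pr(\mathcal A_K)<\delta$ in all these couplings, for some $K$. Otherwise choose for each $K$ a coupling with $\Pr(\mathcal A_K)\ge\delta$. Along a subsequence the initial states converge to some $x,x'\in\cO$.

Regard the couplings as laws of countably many real variables, namely the readings and the states and values of $Y$ at dyadic times. By (F) these laws are tight, and a limit has marginals $Q_{x,v}$ and $Q_{x',v'}$. Again by (F), the defining property of a coupling is a family of identities between expectations of bounded continuous functions. So the limit is a coupling. The sets $\mathcal A_K$ are closed and decrease to $\mathcal A$. Hence $\Pr(\mathcal A)\ge\delta$ in the limit, contrary to (H).

With this $K$, let $Z=(\lfloor KR_i\rfloor)_{i\le K}$ if $\max_{i\le K}|R_i|\le K'$, and $Z=*$ otherwise. By \eqref{bias}, $\Pr(Z=*)\le\delta$ for large $K'$, uniformly in the initial state. Finally, $\{Z=Z'\}\subset\mathcal A_K\cup\{Z=*\}$.
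\end{proof}

We have no bound on the number of values of $Z$, so it must be compressed before it is sent on. In the next lemma, proved in the Appendix, the length $\ell$ does not depend on $\mathcal Z$.

\begin{lemma}\label{hash}
Let $\delta\in(0,1)$ and $\ell=\lceil3/\delta\rceil$. For every finite set $\mathcal Z$ there are $j\ge1$, $\eta\in(0,\delta]$ and maps $H_z:\{0,1\}^j\to\{0,1\}^\ell$, $z\in\mathcal Z$, with the following property. Let $(\xi_i)_{i\le j}$ and $(\xi'_i)_{i\le j}$ be bits adapted to a filtration $(\mathcal G_i)$. Suppose that $\Pr(\xi_i=1|\mathcal G_{i-1})$ and $\Pr(\xi'_i=1|\mathcal G_{i-1})$ are within $\eta$ of $1/2$. Then
\[
\Pr\big(H_z(\xi)=H_{z'}(\xi')\,\big|\,\mathcal G_0\big)\le2\delta\qquad\text{for }z\ne z'.
\]
\end{lemma}

\subsection{A control that is not realizable, and the main theorem}\label{scheme}

Assume (H) and $D=\infty$. Put $\delta_k=2^{-k}/100$ and $\ell_k=\lceil3/\delta_k\rceil$ for $k\ge1$. By (A2), we can take $t_1>0$ so small that, for every control law, the state stays in $\cO$ on $[0,t_1]$ with probability at least $0.99$. Let $t_k=2^{1-k}t_1$, and call $(t_{k+1},t_k]$ \emph{stage $k$}. From the observation increments in stage $k$ we form a word $w_k\in\{0,1\}^{\ell_k+1}$, as follows.

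Divide the first half of the stage into $\ell_{k+1}+1$ \emph{slots} of equal length $\Delta_k$. Take $v_k,v_k'$ and $Z$ from (H) and Lemma \ref{quant} for $(\delta_k,\Delta_k)$. Let $Z_k$ be the list of the values of $Z$ on these slots. It ranges over a finite set. Apply Lemma \ref{hash} to this set and $\delta_k$, and obtain $j_k$, $\eta_k$ and $H^k$.

In the interior of the second half choose $j_k$ successive intervals, and read one bit $\xi_{k,i}$ on each such interval $I$. If $h$ is not constant, the bit is the sign of the increment over $I$ of the first coordinate of $Y$. If $h$ is constant, then $D=\infty$ forces $\nu(\cE)=\infty$, and the bit is the parity of $N(I\times B)$ with $B\in\mathcal B_0$. Take the intervals short, and then $\nu(B)$ large. By \eqref{bias}, given the past at the start of $I$, the bit equals $1$ with probability within $\eta_k$ of $1/2$. This holds for every solution in every filtration. Set
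\[
w_k:=\big(\xi_{k,1},\,H^k_{Z_k}(\xi_{k,1},\dots,\xi_{k,j_k})\big).
\]

A control \emph{sends} a word of length $\ell_{k+1}+1$ in stage $k$ if, on the $i$th slot, it equals $v_k$ or $v_k'$ according as the $i$th letter is $0$ or $1$.

\begin{proposition}\label{nonreal}
Assume {\rm (H)} and $D=\infty$. Let a control law $\alpha$ send in each stage $k$ a word $\tilde w_{k+1}$ that is determined by the observation up to time $t_{k+1}$. Suppose that $\sum_{k\ge2}\bar P(\tilde w_k\ne w_k)\le0.01$. Then $\alpha$ is not realizable, whatever its values outside the slots. In particular this holds for $\tilde w_k=w_k$.
\end{proposition}

\begin{proof}
{\bf Step 1.} Take two solutions on one filtered space, and mark the second by primes. Let $G$ be the event that both states stay in $\cO$ on $[0,t_1]$, and that $\tilde w_k=w_k$ and $\tilde w_k'=w_k'$ for all $k\ge2$. Then $\bar P(G^c)\le0.04$.

Suppose that $\tilde w_{k+1}\ne\tilde w_{k+1}'$. The first slot on which the letters differ is known at time $t_{k+1}$. Condition on the past at the start of that slot. By (M), the two solutions on the slot form a coupling with controls $v_k$ and $v'_k$, in some order. If both states are in $\cO$ at the start of the slot, Lemma \ref{quant} shows that $Z_k=Z_k'$ has conditional probability at most $2\delta_k$.

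Next condition on the past at the start of the first bit interval. On $\{Z_k\ne Z_k'\}$, Lemma \ref{hash} shows that $w_k=w_k'$ has conditional probability at most $2\delta_k$. Thus
\[
\bar P\big(G,\ w_{k+1}\ne w_{k+1}',\ w_k=w_k'\big)\le4\delta_k .
\]
Summing over the stages gives
\begin{equation}\label{persist}
\bar P(w_1\ne w_1')\ge\bar P(w_k\ne w_k')-0.08,\qquad k\ge1 .
\end{equation}

{\bf Step 2.} Suppose that $\alpha$ has a solution in the filtration of $L$. Fix $k$. Let $L'$ have the same initial value as $L$, an independent copy of its increments on $(0,t_k]$, and the same increments after $t_k$. Then $L'$ has the law of $L$, so the same functionals produce a solution from $L'$. The future increments of each noise are independent of the joint past. Hence martingales of either noise are martingales in the joint filtration, both triples are solutions there, and \eqref{persist} applies.

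Given $L_0$, the bits $\xi_{k,1}$ and $\xi_{k,1}'$ are independent, and each equals $1$ with probability within $\eta_k$ of $1/2$. So $\bar P(w_k\ne w_k')\ge\frac12-2\eta_k^2\ge0.49$. By \eqref{persist},
\begin{equation}\label{far}
\bar P(w_1\ne w_1')\ge0.41\qquad\text{for every }k.
\end{equation}

Let $\mathcal H_k$ be generated by $L_0$ and the increments of $L$ after $t_k$. Since $L$ is right-continuous at $0$, these $\sigma$-fields increase to $\sigma(L)$. So there are $\mathcal H_k$-measurable words $\hat w^{k}$ with $\bar P(w_1\ne\hat w^k)\to0$. The word $\hat w^k$ is the same for $L$ and $L'$. Hence $\bar P(w_1\ne w_1')\le2\bar P(w_1\ne\hat w^k)\to0$, which contradicts \eqref{far}.
\end{proof}

We can now prove the criterion.

\begin{theorem}\label{main}
For a channel satisfying {\rm (A1)}, the following are equivalent.

{\rm (a)} $D<\infty$, that is, \eqref{crit} holds.

{\rm (b)} For every hidden noise, every input law is strongly solvable.

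{\rm (c)} Every feedback is realizable.

\noindent If $\nu$ is infinite and atomless, they are also equivalent to the following.

{\rm (d)} For every hidden noise and every input law, the filtration of $(Y,N)$ under $\bar P$ is generated by an $m$-dimensional Brownian motion and an independent Poisson random measure.
\end{theorem}

\begin{proof}
Proposition \ref{strong} gives (a)$\Rightarrow$(b), and each of (b) and (d) implies (c).

Suppose that $D=\infty$, and take $n=0$ and $U=A$. Given $\delta$ and $\Delta$, choose $v,v'$ with $\dd(v,v')>2/(\delta\Delta)$. By Lemma \ref{tv}, (H) holds. Proposition \ref{nonreal} gives a feedback that is not realizable. So (c)$\Rightarrow$(a).

Finally assume (a), with $\nu$ infinite and atomless, and fix $a_*\in A$. In the filtration of $(Y,N)$, the process $Y_t-ht$ is a Brownian motion. The compensator of $N$ is $\hat\lambda_t(e)\nu(de)dt$, where $\hat\lambda\in[\underline c,\bar c]$ is the predictable projection of $\lambda(a_t,e)$. By Jensen's inequality,
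\[
\bar E\int_0^T\!\!\int_\cE|\hat\lambda_t(e)-\lambda(a_*,e)|\,\nu(de)dt\le DT .
\]
Proposition \ref{innov}, with $\mu=\lambda(a_*,\cdot)\nu$ and $\kappa=\hat\lambda/\lambda(a_*,\cdot)$, gives (d).
\end{proof}

\begin{remark}
Statement (b) puts no structure on the input law. It applies whenever the state is well defined under the reference probability, including forward-backward states, compensated jumps of infinite variation, and progressive controls in the state equation as in \cite{ZS}. Only the input of the channel has to be predictable.
\end{remark}

\begin{remark}
The result can also be stated without control. Let $\nu$ be infinite and atomless, and let $\gamma\in L^2(\nu)$ with $0\le\gamma\le1/2$. Consider all changes of measure on Poisson space whose predictable intensity satisfies $|\kappa_t(e)-1|\le\gamma(e)$. They all leave the filtration generated by some Poisson measure if and only if $\gamma\in L^1(\nu)$. Sufficiency is Proposition \ref{innov}. Necessity is Theorem \ref{main} for the two intensities $1$ and $1+\gamma$. So the phenomenon of \cite{DFST} has an exact threshold on Poisson space.
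\end{remark}

\section{Applications to Partially Observed Control with Random Jumps}

\subsection{Control through the state equation}

In \eqref{intro2} the control acts on the intensity only through a noisy state. We show that the obstruction survives. For $v\in U$, put
\[
\cL_v\phi:=b(\cdot,v)\cdot\nabla\phi+\tfrac12\operatorname{tr}\big[(\sigma_1\sigma_1^\top+\sigma_2\sigma_2^\top)(\cdot,v)\nabla^2\phi\big].
\]

\begin{theorem}\label{sys}
Let {\rm (A1)} and {\rm (A2)} hold, with $b,\sigma_1,\sigma_2$ smooth in $x$. Suppose that there are $v,v'\in U$, smooth functions $\psi,\psi'$ on $\R^n$ and an integer $k\ge0$ such that
\begin{equation}\label{degree}
\dd\big((x,v),(x',v')\big)<\infty\ \Longrightarrow\ \psi(x)=\psi'(x'),\qquad\text{and}\qquad\cL_v^k\psi(x_0)\ne\cL_{v'}^k\psi'(x_0).
\end{equation}
Then, for every $\varepsilon>0$, every control law can be made non-realizable by changing it on $[0,\varepsilon]$, using only the values $v$ and $v'$ there.
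\end{theorem}

\begin{proof}
If $D$ were finite, $\psi$ and $\psi'$ would equal the same constant, contrary to \eqref{degree}. So $D=\infty$. Put $\phi_i=\cL_v^i\psi$ and $\phi_i'=\cL_{v'}^i\psi'$. Choose $\cO$ so small that $\phi_k(\cO)\cap\phi_k'(\cO)=\emptyset$. Take a coupling of $Q_{x,v}$ and $Q_{x',v'}$ with $x,x'\in\cO$. We claim that, almost surely on $\mathcal A$,
\begin{equation}\label{ind}
\phi_i(x_t)=\phi_i'(x_t'),\qquad t\in[0,\Delta),\quad i\ge0 .
\end{equation}

For $i=0$ this follows from Lemma \ref{tv}, \eqref{degree} and right-continuity. The jumps of the state are absolutely summable by (A2). By It\^o's formula,
\[
\phi_i(x_t)-\sum_{s\le t}\big(\phi_i(x_s)-\phi_i(x_{s-})\big)-\int_0^t\phi_{i+1}(x_s)ds
\]
is a continuous local martingale. Stopping at its own hitting times shows that this is true in the filtration of the first triple, and hence in the joint filtration. The same holds with primes.

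Where \eqref{ind} holds for $i$, the difference of these two local martingales equals $\int_0^t(\phi_{i+1}'(x_s')-\phi_{i+1}(x_s))ds$ on $[0,\Delta)$. Its quadratic variation is zero there, so it is constant. Right-continuity gives \eqref{ind} for $i+1$.

For $i=k$ and $t=0$, \eqref{ind} contradicts the choice of $\cO$. So $\mathcal A$ is a null set, and (H) holds with the fixed pair $v,v'$. Apply Proposition \ref{nonreal} with $t_1\le\varepsilon$.
\end{proof}

For the following class, the criterion is exact for each system separately, whatever the hidden noise and the initial state.

\begin{theorem}\label{iff}
Let {\rm (A1)} and {\rm (A2)} hold. Let $U\subset\R^n$ be a bounded Borel set with nonempty interior, and let $b(x,u)=b_0(x)+u$. Suppose that $\sigma_1,\sigma_2,h,\lambda$ do not depend on $u$, that $b_0,\sigma_1,\sigma_2$ are smooth, and that $h$ is real analytic. Suppose also that
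\[
\sup_x\int_\cE\Big|\lambda(x,e)-\gamma_0(e)-\sum_{i=1}^qg_i(x)\gamma_i(e)\Big|\,\nu(de)<\infty
\]
for some measurable $\gamma_i$ and bounded real analytic $g_i$. If $D<\infty$, every control law is strongly solvable. If $D=\infty$, some two-valued control law is not realizable.
\end{theorem}

\begin{proof}
The first statement is Proposition \ref{strong}. Let $D=\infty$, and put $V=\{c\in\R^q:\sum_{i\ge1}c_i\gamma_i\in L^1(\nu)\}$. If $h$ were constant and all differences $g(x)-g(x')$ lay in $V$, the boundedness of $g$ would give $D<\infty$. So there is a nonconstant analytic function $\psi$ that is either a coordinate of $h$ or of the form $c\cdot g$ with $c\perp V$. It satisfies the implication in \eqref{degree} with $\psi'=\psi$.

By analyticity, $\nabla^k\psi(x_0)\ne0$ for some $k\ge1$. The map $u\mapsto\cL_u^k\psi(x_0)$ is a polynomial whose part of degree $k$ is $(u\cdot\nabla)^k\psi(x_0)$. So it is not constant on $U$, and Theorem \ref{sys} applies.
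\end{proof}

\begin{remark}\label{tempered}
Take $h=0$, $\cE=[-1,1]\setminus\{0\}$, $\int e^2\nu(de)<\infty$ and $\lambda(x,e)=\exp(-g(x)|e|)$. Let $g$ be positive, bounded, Lipschitz, analytic and nonconstant. Then (A1) holds, and $\lambda=1-g|e|+O(e^2)$. For the systems of Theorem \ref{iff}, the two frameworks therefore have the same controls exactly when $\int|e|\nu(de)<\infty$, that is, when the observed jumps have finite variation. For $\nu(de)=|e|^{-1-\beta}de$, the reference framework exists for all $\beta\in(0,2)$, and the equivalence holds exactly for $\beta<1$.
\end{remark}

\subsection{Optimal controls}

One might hope that an optimal control is always realizable. The next theorem shows otherwise, in a setting where the Brownian observation has no informative drift. It applies to Remark \ref{tempered} with $\beta\ge1$, after restricting $U$ to two suitable points.

\begin{theorem}\label{opt}
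Let the assumptions of Theorem \ref{sys} hold, with $h$ constant and $U=\{v,v'\}$. There are measurable functions $f_0:[0,T]\times\cE\to[0,1]$ and $l:[0,T]\times\R\times U\to[0,1]$ with the following properties. One has $\int f_0(t,e)\nu(de)\le1$, and $l(t,s,u)$ is smooth in $s$ with each derivative bounded. With one additional state variable $S$, put
\[
S_t=\int_0^t\!\!\int_\cE f_0(r,e)N(dr,de),\qquad J(\alpha)=\bar E\int_0^Tl(t,S_t,\alpha_t)\,dt .
\]
Then $J$ has a unique minimizer among all control laws, up to $dt\otimes P$-null sets, and this minimizer is not realizable. The infimum over realizable control laws is the same, and it is not attained.
\end{theorem}

\begin{proof}
{\bf Step 1.} We store the words in $S$. Use the stages of Section \ref{scheme}, with $v_k=v$ and $v'_k=v'$. Since $h$ is constant, $w_k$ is a function of the counts $C_{k,1},\dots,C_{k,K_k}$ of $N$ in finitely many disjoint sets $I\times B$ in stage $k$, with $B\in\mathcal B_0$. Their means are bounded uniformly in the control. Choose an integer $q_k\ge2$ with $\bar P(\max_iC_{k,i}\ge q_k)\le\delta_k/2$ for all controls. Put
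\[
V_k=\sum_iq_k^{i-1}C_{k,i},\qquad p_k=q_k^{K_k}.
\]
Let $f_0=\varepsilon_kq_k^{i-1}$ on the $i$th set of stage $k$, and $f_0=0$ elsewhere. Choose $\varepsilon_1>\varepsilon_2>\cdots>0$ successively so small that the stated bounds on $f_0$ hold and, for $k\ge2$ and all controls,
\[
\frac{\varepsilon_{k-1}}{\varepsilon_kp_k}\in\mathbb N,\qquad\varepsilon_k\bar EV_k\le\frac{\varepsilon_{k-1}\delta_k}{8}.
\]
Stages after $t_k$ add multiples of $\varepsilon_kp_k$ to $S$. Hence
\begin{equation}\label{mod}
S_t/\varepsilon_k\equiv V_k+G_k\pmod{p_k}\quad\text{for }t\ge t_k,\qquad G_k:=\varepsilon_k^{-1}\sum_{i>k}\varepsilon_iV_i .
\end{equation}
Here $\bar EG_k\le\delta_k/8$, so $\bar P(G_k\ge1/4)\le\delta_k/2$.

{\bf Step 2.} We read the words from $S$. Choose $\theta_k\in(1/4,1/2)$ such that $G_k\notin\theta_k+\mathbb Z$ almost surely. This is possible because the reference law of $G_k$ has only countably many atoms. For $s\notin\varepsilon_k(\theta_k+\mathbb Z)$, let $r\in\{0,\dots,p_k-1\}$ be determined by
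\[
s/\varepsilon_k\in(r+\theta_k-1,\ r+\theta_k)\pmod{p_k}.
\]
Let $\mathsf W_k(s)$ be the word obtained by using the base-$q_k$ digits of $r$ in place of the counts. By \eqref{mod}, $\tilde w_k:=\mathsf W_k(S_t)$ does not depend on $t\ge t_k$. Moreover $\bar P(\tilde w_k\ne w_k)\le\delta_k$ for all controls. Let $\alpha^*$ send $\tilde w_k$ in stage $k-1$ for each $k\ge2$, and let it equal $v$ outside the slots. By Proposition \ref{nonreal}, $\alpha^*$ is not realizable.

{\bf Step 3.} We define the cost. Let $\chi_k$ be smooth and $\varepsilon_k$-periodic, vanishing to infinite order on $\varepsilon_k(\theta_k+\mathbb Z)$ and positive elsewhere. Scale it so that it and its first $k$ derivatives are bounded by $1$. On the $i$th slot of stage $k-1$, put $l(t,s,u)=0$ if $u$ is the value prescribed by the $i$th letter of $\mathsf W_k(s)$, and $l(t,s,u)=\chi_k(s)$ otherwise. At the zeros of $\chi_k$ put $l=0$. Outside the slots put $l=\one_{\{u\ne v\}}$.

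Then $l$ has the stated regularity, $J\ge0$, and $J(\alpha)=0$ exactly when $\alpha=\alpha^*$ almost everywhere. Control laws that agree $dt\otimes P$-almost everywhere have the same solutions. So no minimizer is realizable.

{\bf Step 4.} Let $\alpha^k$ equal $v$ on $[0,t_k]$ and $\alpha^*$ afterwards. Then $J(\alpha^k)\le t_k\to0$. This control is constant on each of finitely many intervals, with a value known at the left end. To see that it is realizable, it suffices to solve \eqref{state} and \eqref{loop} on the standard noise with a constant control. By (A2),
\[
\int_\cE\int_0^{\bar c}\big|f_2(x,u,e)\one_{\{r\le\lambda(x,u,e)\}}-f_2(x',u,e)\one_{\{r\le\lambda(x',u,e)\}}\big|\,dr\,\nu(de)\le C|x-x'| .
\]
Together with the Burkholder--Davis--Gundy inequality, this shows that the Picard map on an interval of length $t$ has Lipschitz constant $C(t+\sqrt t)$ for the norm $E\sup|\cdot|$, as in Graham \cite{Gr}. Iteration over short intervals gives the solution.
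\end{proof}

\subsection{H\"older feedbacks beyond the threshold}

When $D=\infty$, it is natural to ask how regular a feedback must be. We answer this for the one-sided stable channel
\begin{equation}\label{stable}
m=0,\qquad\cE=(0,1],\qquad\nu(de)=e^{-1-\beta}de,\qquad A=[0,1],\qquad\lambda(a,e)=1+ae,
\end{equation}
with $\beta\in(1,2)$. Throughout this subsection $e$ denotes the mark. The observed path is $X_t=\int_0^t\int e\,(N(ds,de)-\nu(de)ds)$. A feedback is \emph{$\vartheta$-H\"older} if it has the form $F(t,X)$, with $F$ predictable and $|F(t,y)-F(t,y')|\le C\sup_{s<t}|y_s-y'_s|^\vartheta$. For H\"older conditions in Markov equations written by thinning, compare Fournier \cite{Fo}.

\begin{theorem}\label{holder}
For the channel \eqref{stable} and $\vartheta\in(0,1]$, every $\vartheta$-H\"older feedback is strongly solvable if and only if $\vartheta\ge\beta-1$.
\end{theorem}

\begin{proof}
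Put $p=\beta-1\in(0,1)$.

{\bf Sufficiency.} Since $F$ is bounded, we may take $\vartheta=p$. For a predictable input $a$, let $N^a$ and $X^a$ be obtained by thinning $M$, and put $\Phi(a)_t=F(t,X^a)$. The measure $|N^a-N^{a'}|$ has compensator $|a_t-a'_t|e^{-\beta}de\,dt$, and the sum of its marks up to time $t$ bounds $\sup_{s\le t}|X^a_s-X_s^{a'}|$.

Let $\theta=E\int_0^t|a_s-a_s'|ds$, and split the marks at $z\in(0,1]$. Jensen's inequality for the small marks and subadditivity of $y^p$ for the large ones give
\[
E\sup_{s\le t}|X_s^a-X_s^{a'}|^p\le\Big(\frac{\theta z^{1-p}}{1-p}\Big)^p+\theta\log\frac1z .
\]
Taking $z=(\theta\wedge1)^{1/p}$ when $\theta>0$, we get
\[
E|\Phi(a)_t-\Phi(a')_t|\le\rho(\theta),\qquad\rho(\theta):=C\theta\big(1+\log^+(1/\theta)\big),\quad\rho(0):=0.
\]
The function $\rho$ is continuous and nondecreasing, and $\int_{0+}d\theta/\rho(\theta)=\infty$.

For two solutions, $\theta(t)\le\int_0^t\rho(\theta(s))ds$, so $\theta=0$ by Osgood's lemma. For the iterates $a^{k+1}=\Phi(a^k)$ with $a^0=0$, the bounded function $\limsup_{k,i\to\infty}E\int_0^t|a^k-a^i|ds$ satisfies the same inequality, and also vanishes. The limit of the iterates is a fixed point adapted to $M$.

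{\bf Necessity.} Let $\vartheta<p$. For $k\ge0$ put
\[
t_k=2^{-k}T,\qquad\delta_k=2^{-k}/100,\qquad r_k=r\,4^{-k/(p-\vartheta)},
\]
where $r\in(0,1]$ is fixed below. Let $V_k=X_{t_k}-X_{t_{k+1}}$ and $g(y)=\operatorname{dist}(y,\mathbb Z)$. On $(t_{k+1},t_k]$ use the input $a_k=r_{k+1}^\vartheta\,g(V_{k+1}/r_{k+1})$. This feedback is $\vartheta$-H\"older.

Let $\Xi$ be infinitely divisible, with L\'evy measure at least $\theta e^{-\beta}de$ on $(0,1]$. Then $|E\exp(2\pi\mathrm ij\Xi/r_k)|\le\exp(-c\theta|j|^pr_k^{-p})$ for $j\in\mathbb Z$. So there is $C_0$ such that $\Xi/r_k$ modulo $1$ has density at most $2$ when $\theta\ge C_0r_k^p$. In that case
\begin{equation}\label{anti}
\Pr\big(|g(y+\Xi/r_k)-y'|\le\delta_k\big)\le8\delta_k\qquad\text{for all }y,y'\in\R .
\end{equation}
The ratio $t_{k+1}\delta_{k+1}r_{k+1}^\vartheta/r_k^p$ is a constant multiple of $r^{\vartheta-p}$, independent of $k$. Choose $r$ so that it is at least $C_0$.

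Suppose that there is a solution adapted to $M$. Form a second one from a Poisson measure $M'$ that is independent of $M$ up to time $t_K$ and equal to it afterwards. Let
\[
G_k=\{|g(V_k/r_k)-g(V_k'/r_k)|>\delta_k\}.
\]
Given the past at $t_{K+1}$, the variables $V_K$ and $V_K'$ are independent, and \eqref{anti} applies to $\Xi=V_K$ with $\theta=t_{K+1}$. So $\Pr(G_K^c)\le8\delta_K$.

For $k<K$, condition on the past at $t_{k+1}$, and suppose for instance that $a_k\ge a_k'$. Then $\Xi=V_k-V_k'$ is independent of $V'_k$, since they use disjoint regions of $M$. Its L\'evy measure is $t_{k+1}|a_k-a_k'|e^{-\beta}de$. On $G_{k+1}$ the coefficient is at least $C_0r_k^p$, so \eqref{anti} gives $\Pr(G_{k+1}\cap G_k^c)\le8\delta_k$.

Hence $\Pr(G_0)\ge0.84$ for every $K$. But $V_0-V_0'\to0$ in probability as $K\to\infty$, by the approximation used at the end of the proof of Proposition \ref{nonreal}. This is a contradiction.
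\end{proof}

\section{Concluding remarks}

Under (A1), every causal law over a channel can be realized on a fixed noise exactly when the channel has finite total variation diameter. In that case any control found by a maximum principle under the reference probability can be run on the standard noise. Otherwise some law cannot be run on any noise with independent increments, and in the setting of Theorem \ref{opt} this law can be the unique optimal control. These results do not conflict with the identities between adjoint processes in \cite{ZS}, which concern the change of measure.

Several questions remain open here. The cost in Theorem \ref{opt} is built for the purpose and is only measurable in time, and we do not treat uniformly convex costs. Condition \eqref{degree} is sufficient for failure, but we do not claim that it is necessary for a general system. Finally, Theorem \ref{holder} concerns thinning, and the H\"older exponent needed for realizability on some other noise may be smaller.

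\section*{Appendix: Proof of Lemma \ref{hash}}

View $\{0,1\}^j$ as the set of leaves of a rooted binary tree, which has $2^{2^j-1}$ automorphisms. For maps $F,F'$ on the leaves, put
\[
c_j(F,F'):=\max_g\ 2^{-j}\#\{y:F(y)=F'(gy)\},
\]
where $g$ runs over the automorphisms. Let $F_0,F_1$ be the restrictions of $F$ to the two subtrees of the root. An automorphism either keeps or swaps these subtrees, so
\[
c_j(F,F')=\tfrac12\max\big\{c_{j-1}(F_0,F_0')+c_{j-1}(F_1,F_1'),\ c_{j-1}(F_0,F_1')+c_{j-1}(F_1,F_0')\big\}.
\]

A law on $\{0,1\}^2$ with fair marginals is a mixture of the uniform laws on the diagonal and on the antidiagonal. If the marginals are within $\eta$ of fair, each bit can be made fair by changing it with probability at most $\eta$. The law is then within total variation distance $2\eta$ of such a mixture. Conditioning on the first pair of bits and using induction, we obtain
\[
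\Pr\big(F(\xi)=F'(\xi')\,\big|\,\mathcal G_0\big)\le c_j(F,F')+2j\eta .
\]

Now choose all values $H_z(y)$ independently and uniformly in $\{0,1\}^\ell$. For fixed $z\ne z'$ and $g$, the number of leaves with $H_z(y)=H_{z'}(gy)$ is binomial with parameters $2^j$ and $2^{-\ell}$. By a union bound over sets of leaves, it is at least $\delta2^j$ with probability at most
\[
2^{2^j}\,2^{-\ell\delta2^j}\le2^{-2\cdot2^j}.
\]
Summing over $g,z,z'$, the probability that $c_j(H_z,H_{z'})\ge\delta$ for some $z\ne z'$ is at most $|\mathcal Z|^22^{-2^j}$. This is less than $1$ for large $j$. Fix such a $j$ and a family with $c_j(H_z,H_{z'})<\delta$ for all $z\ne z'$, and take $\eta=\delta/(2j)$. \qed

\end{document}
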